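# Merit-Based Weighted Alpha-Fair Allocation Learns Exactly on Scaled Polymatroids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ye, and Lui observed that Multiplicative Weight Update (MWU) is a weighted alpha-fair division of a single resource, and showed that merit-based weights attain sub-linear regret while the fairness level grows. Weighted alpha-fairness, however, was designed for networks. This paper determines the polyhedral capacity regions on which their conclusion survives. Their algorithm has sub-linear regret if and only if the region is a polymatroid. We then let each weight be an arbitrary randomized function of the node's own reward history. With fairness levels at least α, the minimax regret is Θ(√T) on nontrivial scaled polymatroids and Θ(√T + min{α,1}T) on every other region. Hence two links and three flows can already force linear regret under proportional fairness, whatever the notion of merit. Finally, subtracting each node's own price from its merit restores O(√T) regret on every region with increasing fairness levels.**

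***Index Terms*—Online learning, weighted alpha-fairness, multiplicative weight update, polymatroid, minimax regret.**

## I. Introduction

THIS paper studies how far the link between online learning and fair allocation extends when the shared resource is a network. Wang, Ye, and Lui [1] showed that every MWU distribution is weighted alpha-fair in the sense of Mo and Walrand [2]. In their allocation framework, a node's weight is the exponential of its cumulative reward and the fairness level increases with time. The regret is sub-linear when the nodes divide one pool of resource.

### A. From One Link to a Network

The same algorithm is defined on any capacity region. Consider two unit links, a long flow using both, and a short flow on each. Suppose the long flow earns 1 per unit of rate and each short flow earns 0.9. The long flow's weight eventually dominates, so the total reward per slot tends to 1. The optimum is 1.8.

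*Question 1: On which capacity regions does the algorithm of [1] have sub-linear regret?*

### B. Merit-Based Weights

One might blame the exponential function and look for better weights. Some restriction is needed, since unrestricted weights can certify any positive Pareto-optimal point of a polytope as fair. The weights of [1] have a natural justification: each reflects only the record of its own node. We keep this property and allow everything else.

*Question 2: What is the smallest regret that merit-based weights can achieve at a given fairness level?*

### C. Feedback From the Network

A node also observes the rate it receives, which carries information about congestion.

*Question 3: Is this local observation enough on the regions where merit alone fails?*

### D. Main Results & Key Contributions

- *A Dichotomy for Merit-Based Weights:* Theorem 1 gives the minimax regret on every polyhedral region, up to constants depending only on the region. Fairness costs nothing in order on scaled polymatroids. Everywhere else it costs $\Theta(\min\{\alpha,1\})$ per slot.
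- *Exact Scope of Exponential Weights:* Theorem 2 shows that the algorithm of [1] learns precisely on polymatroids.
- *Price-Corrected Weights:* Theorem 3 recovers the regret order of [1] on every region through a local correction, which has no effect on a single link.
- *Case Studies:* We identify the routing patterns on which merit suffices. We also give a caching system with $N$ subscribers in which every merit-based policy with fairness levels at least one loses a factor $\Omega(N^{1/4})$.

The main contribution is the lower bound in Theorem 1. It assumes no continuity, monotonicity, or symmetry of the weights, and its fairness term arises even with constant rewards. The matching upper bounds adapt standard techniques.

Section II reviews related work, and Section III states the dichotomy. Sections IV and V give the upper and lower bounds. Section VI presents the correction, Section VII the case studies, and Section VIII concludes. Proofs not given in the text are in the Appendix.

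## II. Literature Review

### A. Fairness on Networks

Bertsimas et al. [3] bound the efficiency loss of unweighted alpha-fairness. Borst et al. [4] characterize alpha-fair utilities by scaling properties. Kelly [5] shows that proportional fairness reaches a static social optimum when users choose weights in response to prices, and NUMFabric [6] steers weighted max-min fairness by prices. Section VI borrows this idea and proves an adversarial regret bound for it. For nonclairvoyant scheduling, Jäger et al. [7] characterize the polytopes that support their monotone pricing schemes.

### B. Online Learning Over Polytopes

Linear optimization over a polymatroid depends only on the order of the coefficients [8]. This fact underlies Fujishige's lexicographically optimal base [9] and the projection algorithms of Suehiro et al. [10] and Gupta et al. [11]. Proposition 1 applies the same principle. Proposition 2 uses the perturbed leader of Kalai and Vempala [12]. Another line of work, such as [13], takes alpha-fairness of cumulative rewards as the objective. Here, as in [1], efficiency is the objective and alpha-fairness governs each decision.

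### C. This Paper

To our knowledge, neither the regions on which merit-based fair allocation learns nor its regret on the remaining regions has been determined. The classical characterization of greedy optimization does not settle these questions, because a fair allocation responds to the magnitudes of the weights as well as their order.

## III. Online Allocation Over a Capacity Region

### A. Problem Setting

*1) Allocation Decision:* Let $\mathcal N=\{1,\dots,N\}$ be the set of nodes. A *region* is a polytope $\mathcal X\subseteq[0,1]^N$ that contains a strictly positive point and is down-closed, meaning that $0\le y\le x\in\mathcal X$ implies $y\in\mathcal X$. Write $h(r)=\max_{x\in\mathcal X}r\cdot x$.

For positive weights $w$ and $\alpha>0$, the fair allocation $\hat x(w,\alpha)$ maximizes $\sum_n w_nx_n^{1-\alpha}/(1-\alpha)$ over $\mathcal X$, or $\sum_nw_n\ln x_n$ if $\alpha=1$. It is unique and strictly positive. Its *prices* $q_n=w_n\hat x_n^{-\alpha}$ satisfy the first-order condition

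$$q\cdot(y-\hat x)\le0,\qquad\forall y\in\mathcal X.\tag{1}$$

*2) Allocation Performance:* Reward vectors $r_t\in[0,1]^N$ are fixed in advance, and $r_t$ is revealed after the allocation $x_t$ is chosen. With $R_t=r_1+\dots+r_t$, the regret is

$$Reg_T=h(R_T)-\mathbb E\sum_{t=1}^Tr_t\cdot x_t.$$

Our bounds for deterministic policies extend to convex losses with partial derivatives in $[-1,0]$, by taking $r_t$ to be the negative gradient at $x_t$.

*3) Problem Formulation:* We study the following policies.

**Definition 1:** A *merit-based policy* draws a random seed $\omega$ and plays $x_t=\hat x(w_t,\alpha_t)$, where $\alpha_t=\alpha_t(\omega)$ and

$$w_{t,n}=\phi_{t,n}(r_{1,n},\dots,r_{t-1,n};\omega)>0.$$

These functions may depend on $\mathcal X$ and $T$. Let $\mathcal R_T(\alpha)$ be the infimum of the worst-case regret over such policies with $\alpha_t\ge\alpha$ for all $t$.

### B. Polymatroids and Efficient Edges

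Write $x(S)=\sum_{n\in S}x_n$. A *polymatroid* is a set

$$\mathcal P(f)=\{x\ge0:x(S)\le f(S)\ \ \forall S\subseteq\mathcal N\},$$

where $f$ is nondecreasing and submodular with $f(\emptyset)=0$. A *scaled polymatroid* is a set $\{x:(\sigma_nx_n)_n\in\mathcal P(f)\}$ with all $\sigma_n>0$.

An edge $[u,v]$ of $\mathcal X$ is *efficient* if it is the set of maximizers of $\rho\cdot x$ for some strictly positive $\rho$. For each orientation of such an edge, fix $\rho$ and put

$$d=v-u,\quad m=\tfrac12(u+v),\quad I=\{n:d_n>0\},\quad J=\{n:d_n<0\}.$$

Both $I$ and $J$ are nonempty, since $\rho\cdot d=0$. The next lemma is a form of the classical edge characterization of base polyhedra [14]. Here $e_n$ is the $n$th unit vector.

**Lemma 1:** Let $\sigma>0$. If every efficient edge is parallel to some $e_i/\sigma_i-e_j/\sigma_j$, then $\mathcal X$ is a scaled polymatroid with scaling $\sigma$. If there is no efficient edge, then $\mathcal X$ is a box.

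### C. The Dichotomy

On a box, every fair allocation is optimal. Theorem 1 covers all other regions.

**Theorem 1:** Suppose that $\mathcal X$ is not a box. For all $T\ge1$ and $\alpha>0$,

$$\mathcal R_T(\alpha)=\begin{cases}\Theta(\sqrt T),&\text{if $\mathcal X$ is a scaled polymatroid},\\ \Theta\big(\sqrt T+\min\{\alpha,1\}\,T\big),&\text{otherwise},\end{cases}$$

where the constants depend only on $\mathcal X$.

**Theorem 2:** Let $w_{t,n}=\exp(R_{t-1,n})$ and $\alpha_t=\alpha_1t^\epsilon$ with $\epsilon\in(0,1)$, as in [1]. If $\mathcal X$ is a polymatroid, then $Reg_T=O(T^\epsilon+T^{1-\epsilon})$. Otherwise, some constant reward sequence gives $Reg_T=\Omega(T)$.

**Remark 1:** Outside scaled polymatroids, the design principle of increasing fairness is reversed. A fixed level $\alpha$ must vanish as $T$ grows to allow sub-linear regret, and it must be $O(T^{-1/2})$ to allow $O(\sqrt T)$ regret.

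## IV. Merit-Based Policies With Small Regret

On a scaled polymatroid, any sequence of fairness levels can be accommodated. Rescale $f$ so that $\min_n\sigma_n=1$, and let $A=f(\mathcal N)$.

**Proposition 1:** For any levels $\alpha_t>0$ and any non-increasing $\eta_t>0$, the weights $w_{t,n}=\sigma_n^{1-\alpha_t}\exp(\alpha_t\eta_tR_{t-1,n}/\sigma_n)$ give

$$Reg_T\le\frac{A\ln N}{\eta_T}+\frac A8\sum_{t=1}^T\eta_t.$$

On a general region, perturbed linear weights suffice.

**Proposition 2:** Let $\alpha_t=\alpha\in(0,1)$ and $w_{t,n}=R_{t-1,n}+Z_n$, where the $Z_n$ are independent and uniform on $(0,\sqrt T]$. Then

$$Reg_T\le(N+N^2)\sqrt T+N\alpha T.$$

Taking $\eta_t=t^{-1/2}$, and using $Reg_T\le NT$ for general regions when $\alpha\ge1$, gives the upper bounds in Theorem 1.

## V. Limits of Merit-Based Weights

We derive two conflicting requirements. Weights must grow steeply with merit to overcome the pull of fairness toward the middle of an edge. Outside scaled polymatroids, they must also grow slowly to compare allocations correctly.

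### A. Edge Tests

Under constant rewards, one slot of a policy with a fixed seed is described by a *profile*: a level $a>0$ and functions $w_n:(0,\infty)\to(0,\infty)$. Its loss at $r$ is

$$\Delta(r)=h(r)-r\cdot\hat x\big((w_n(r_n))_n,a\big).$$

Let $\kappa$ be one quarter of the smallest nonzero $|d_n|$ over all efficient edges. For an efficient edge, let $V$ be the set of positive vectors $r$ under which $u$ and $v$ both strictly beat every other vertex. This is an open cone containing $\rho$.

A *test* for the edge is a vector $r\in V$ with $r\cdot d\ne0$. A profile *passes* if $\Delta(r)<\kappa|r\cdot d|$, and *fails* otherwise. Define

$$W^+=\sum_{n\in I}d_nm_n^{-a}w_n(r_n),\qquad W^-=\sum_{n\in J}|d_n|m_n^{-a}w_n(r_n).$$

**Lemma 2:** Passing a test with $r\cdot d>0$ implies $W^+\ge(1+\kappa)^aW^-$. Passing a test with $r\cdot d<0$ implies $W^-\ge(1+\kappa)^aW^+$.

Let $r(s,s')$ be obtained from $\rho$ by multiplying the coordinates in $I$ by $s$ and those in $J$ by $s'$. Then

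$$r(s,s')\cdot d=(s-s')D,\qquad D=\sum_{n\in I}\rho_nd_n>0.$$

Since the weights are merit-based, $W^+$ depends only on $s$ and $W^-$ only on $s'$. We write $W^+(s)$ and $W^-(s')$. Call $\delta\in(0,1)$ *admissible* if $r(s,s')\in V$ for all $s,s'\in[1-\delta,1+\delta]$. Every sufficiently small $\delta$ is admissible.

### B. Performance Analysis

*Step 1:* Small average loss forces steep weights.

**Lemma 3:** Fix an oriented efficient edge, an admissible $\delta$, and an integer $M\ge1$. There is a distribution $\mu_M$ on finitely many tests $r(s,s')$, with $s,s'\in[1-\delta,1+\delta]$, such that every profile with $\mathbb E_{\mu_M}\Delta<\kappa D\delta/(48M)$ satisfies

$$W^-(1+\delta)\ge(1+\kappa)^{aM}\,W^-(1-\delta).\tag{2}$$

*Step 2:* The geometry of the region limits the steepness.

**Lemma 4:** Suppose that $\mathcal X$ is not a scaled polymatroid. There are an oriented efficient edge, an admissible $\delta$, a constant $C\ge2$, and a finite set $\mathcal F$ of tests, possibly for several edges, such that every profile passing all of $\mathcal F$ satisfies

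$$W^-(1+\delta)\le C^{1+a}\,W^-(1-\delta).\tag{3}$$

*Step 3:* Take the edge and $\delta$ from Lemma 4, and set

$$M=\left\lfloor\frac{(1+1/\alpha)\ln C}{\ln(1+\kappa)}\right\rfloor+1.$$

For every $a\ge\alpha$, inequalities (2) and (3) are incompatible. Thus every profile with $a\ge\alpha$ either fails a test in $\mathcal F$ or has $\mathbb E_{\mu_M}\Delta\ge\kappa D\delta/(48M)$.

Let $\mu$ be the equal mixture of $\mu_M$ and the uniform distribution on $\mathcal F$. The set $\mathcal F$ does not depend on $\alpha$, and $1/M=\Omega(\min\{\alpha,1\})$. Hence there is $c=c(\mathcal X)>0$ such that

$$\mathbb E_\mu\Delta\ge c\min\{\alpha,1\}\quad\text{for every profile with }a\ge\alpha.\tag{4}$$

All these tests have coordinates bounded by some $L=L(\mathcal X)$. Draw $r\sim\mu$ and set $r_t=r/L$ in every slot. For each slot and seed, the policy defines the profile $w_n(z)=\phi_{t,n}(z/L,\dots,z/L;\omega)$, extended arbitrarily to $z>L$. Its regret in that slot is $\Delta(r)/L$.

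Summing (4) over slots and averaging over seeds, we find that some constant reward sequence has $Reg_T\ge(c/L)\min\{\alpha,1\}T$. The standard $\Omega(\sqrt T)$ bound in Appendix G completes the proof of Theorem 1. ∎

## VI. Price-Corrected Weights

A node can compute its price from its own weight and rate. Starting from $w_1=\mathbf 1$, consider two phases in each slot.

- At the beginning of slot $t$, set $\alpha_t=t^\epsilon$ and play $x_t=\hat x(w_t,\alpha_t)$.
- At the end of slot $t$, node $n$ computes $q_{t,n}=w_{t,n}x_{t,n}^{-\alpha_t}$ and sets

$$w_{t+1,n}=w_{t,n}\exp(r_{t,n}-q_{t,n}).\tag{5}$$

**Theorem 3:** Let $\epsilon\in(0,1)$ and $b=\min_nh(e_n)$. On every region, rule (5) achieves

$$Reg_T\le NT^\epsilon+\frac{N^2}{b}\cdot\frac{T^{1-\epsilon}}{1-\epsilon}.$$

The bound also holds if $\mathcal X$ is compact and convex rather than polyhedral.

**Remark 2:** On a single link all prices are equal. The correction then multiplies all weights by a common factor, so the allocations are those of MWU. This explains why prices are not needed in [1].

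## VII. Case Study

### A. Bandwidth Allocation

*1) Formulation:* Each flow has a fixed route. Link $l$ carries the set $S_l$ of flows and imposes $x(S_l)\le c_l$, where $0<c_l\le1$.

*2) Results:* **Corollary 1:** Fix $\alpha>0$. Then $\mathcal R_T(\alpha)=o(T)$ for every capacity vector if and only if any two of the sets $S_l$ are nested or disjoint.

*Proof:* Nested or disjoint constraints define a polymatroid [8], [14]. Otherwise, there are two links and three flows such that flow 1 uses both links, flow 2 only the first, and flow 3 only the second. Give these links capacity $1/3$ and all others capacity 1. Restricting to the three flows leaves the constraints $x_1+x_2\le1/3$ and $x_1+x_3\le1/3$.

In any restriction of a polymatroid, all maximal points have the same sum. Applied to $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$, this would require $\sigma_1=\sigma_2=\sigma_3=\sigma_2+\sigma_3$. No positive scaling exists, so Theorem 1 gives linear regret. ∎

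### B. Caching Capacity Allocation

*1) Formulation:* When the nodes are files, a cache defines a polymatroid. Suppose instead that fairness is owed to subscribers. A unit cache serves $K=k^3$ unit files, and file $j$ has its own group $G_j$ of $k$ subscribers. Thus $N=k^4$ and

$$\mathcal X=\Big\{x\ge0:\sum_j\max_{n\in G_j}x_n\le1\Big\}.$$

*2) Results:* Here merit-based policies can lose almost all of the reward.

**Proposition 3:** For every merit-based policy with $\alpha_t\ge1$, there is a constant reward sequence on which the optimum earns $kT$ and the policy earns at most $4T$ in expectation.

## VIII. Conclusion and Future Work

Among polyhedral regions, merit-based weights reconcile non-vanishing fairness with sub-linear regret exactly on scaled polymatroids. On all others the loss per slot has order $\min\{\alpha,1\}$, and price feedback removes it.

We have not classified curved regions, where further examples exist. On the nonnegative part of the unit $\ell_p$ ball with $p>1$, the weights $(R_{t-1,n}+Z_n)^{1+\alpha/(p-1)}$ reproduce the perturbed leader at every fairness level. The optimal dependence of our bounds on $N$ also remains open.

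## Appendix

### A. Proof of Lemma 1

Rescale the coordinates so that $\sigma=\mathbf 1$. Fix a permutation $\pi$ and consider the open cone $r_{\pi(1)}>\dots>r_{\pi(N)}>0$.

Each $r$ in this cone has a unique maximizer. Otherwise its optimal face contains an edge. Adding to $r$ a small multiple of a vector exposing that edge shows that the edge is efficient. Its direction $e_i-e_j$ is orthogonal to $r$, which is impossible. The maximizing vertex is therefore locally constant, and hence equals one vertex $v^\pi$ throughout the cone. By continuity, $v^\pi$ is also optimal on the closure.

Put $f(S)=h(\mathbf 1_S)$, which is nondecreasing. Given $S$ and $S'$, choose $\pi$ having $S\cap S'$ and $S\cup S'$ as initial segments. Then

$$f(S\cap S')+f(S\cup S')=v^\pi(S)+v^\pi(S')\le f(S)+f(S'),$$

so $f$ is submodular. Clearly $\mathcal X\subseteq\mathcal P(f)$.

Conversely, any $r\ge0$ is a nonnegative combination of indicators of initial segments of some $\pi$. Every $y\in\mathcal P(f)$ therefore satisfies $r\cdot y\le r\cdot v^\pi=h(r)$. Since $\mathcal X$ is convex and down-closed, $y\in\mathcal X$.

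If there is no efficient edge, the first argument applies to the whole positive orthant. One vertex then maximizes every coordinate, so $\mathcal X$ is a box. ∎

### B. Proof of Proposition 1

Replacing $x_n$ by $\sigma_nx_n$ and $r_{t,n}$ by $r_{t,n}/\sigma_n$ reduces the claim to $\sigma=\mathbf 1$. Let $B=\{y\in\mathcal P(f):y(\mathcal N)=A\}$.

Write the prices in slot $t$ as $q=\sum_k\lambda_k\mathbf 1_{S_k}$, where the $S_k$ are the upper level sets of $q$, including $\mathcal N$, and $\lambda_k>0$. Edmonds' greedy theorem [8] states that $h(q)=\sum_k\lambda_kf(S_k)$, and that every nonnegative linear objective has a maximizer in $B$. By (1), $x_t(S_k)=f(S_k)$ for every $k$.

The vector $\ln q=\alpha_t(\eta_tR_{t-1}-\ln x_t)$ has the same level sets as $q$. Hence $x_t\in B$ and

$$(\eta_tR_{t-1}-\ln x_t)\cdot(y-x_t)\le0,\qquad\forall y\in B.\tag{6}$$

On $B$, let $\Psi(y)=\sum_ny_n\ln(Ny_n/A)\in[0,A\ln N]$. Define $\Phi_t(R)=\max_{y\in B}\{R\cdot y-\Psi(y)/\eta_t\}$. By (6), Jensen's inequality, and Hoeffding's lemma, in that order,

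$$\begin{aligned}\Phi_t(R_t)-\Phi_t(R_{t-1})&\le\max_{y\in B}\Big\{r_t\cdot y-\frac1{\eta_t}\sum_ny_n\ln\frac{y_n}{x_{t,n}}\Big\}\\&\le\frac A{\eta_t}\ln\sum_n\frac{x_{t,n}}Ae^{\eta_tr_{t,n}}\le r_t\cdot x_t+\frac{A\eta_t}8.\end{aligned}$$

Sum over $t$, using $\Phi_{t+1}\le\Phi_t$, $\Phi_1(0)\le0$, and $\Phi_T(R_T)\ge h(R_T)-A\ln N/\eta_T$. ∎

### C. Proof of Proposition 2

With powers taken coordinatewise, $y(w)=\hat x(w,\alpha)^{1-\alpha}$ maximizes $w\cdot y$ over $\mathcal Y=\{x^{1-\alpha}:x\in\mathcal X\}$. For $z\in[0,1]$ we have $z\le z^{1-\alpha}\le z+\alpha$. Induction on the number of slots gives

$$Z\cdot y(Z)+\sum_{t=1}^Tr_t\cdot y(R_t+Z)\ge\max_{y\in\mathcal Y}(R_T+Z)\cdot y\ge h(R_T).$$

The first term is at most $N\sqrt T$. The laws of $R_t+Z$ and $R_{t-1}+Z$ differ by at most $N/\sqrt T$ in total variation, and $0\le r_t\cdot y\le N$. Replacing $R_t$ by $R_{t-1}$ in the sum thus costs at most $N^2\sqrt T$ in expectation. Replacing $y(R_{t-1}+Z)$ by $x_t$ costs at most $N\alpha T$. ∎

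### D. Proof of Lemma 2

By symmetry, assume $r\cdot d>0$. Then $v$ is the best vertex and $u$ the second best. Write the fair allocation as $x=\lambda v+(1-\lambda)z$, with $z$ in the convex hull of the vertices other than $v$.

We have $\Delta(r)\ge(1-\lambda)\,r\cdot d$, so passing implies $1-\lambda<\kappa$ and $|x_n-v_n|<\kappa$ for all $n$. Since $|d_n|\ge4\kappa$ on $I\cup J$,

$$x_n\ge m_n+\kappa\ge(1+\kappa)m_n\quad(n\in I),\qquad x_n\le m_n\quad(n\in J).$$

The point $x-\lambda d=\lambda u+(1-\lambda)z$ is feasible and $\lambda>0$, so (1) gives $q\cdot d\ge0$. Therefore

$$(1+\kappa)^{-a}W^+\ge\sum_{n\in I}d_nq_n\ge\sum_{n\in J}|d_n|q_n\ge W^-.\qquad∎$$

### E. Proof of Lemma 3

Testing only adjacent grid points would give a loss of order $M^{-2}$. We instead test at all distances and connect the good points, in the spirit of Erdős, Graham, and Szemerédi [15].

Put $s_i=1-\delta/2+i\delta/M$ for real $i\in[0,M]$. Below, $i$ ranges over $\{1,\dots,M\}$ and $k$ over $\{\frac32,\frac52,\dots,M-\frac12\}$. Give mass 1 to each of the two *anchor tests* $r(s_i,1\pm\delta)$, and mass $|i-k|^{-2}$ to $r(s_i,s_k)$. The total mass is at most $(2+\pi^2)M<12M$. Normalize it to obtain $\mu_M$.

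A failed anchor test contributes at least $\kappa D\delta/(24M)$ to $\mathbb E_{\mu_M}\Delta$. A failed test $r(s_i,s_k)$ contributes at least $\kappa D\delta/(12M^2|i-k|)$.

Let $F_i$ be the sum of $1/|i-k|$ over those $k$ for which $r(s_i,s_k)$ is failed. Call $i$ *good* if $F_i<1/2$ and both its anchor tests are passed. Every other index contributes at least $\kappa D\delta/(24M^2)$. By hypothesis, the number $G$ of good indices exceeds $M/2$.

Let $i<i'$ be good. There are $i'-i$ values of $k$ between them, each at distance less than $i'-i$ from both. If each failed with $i$ or with $i'$, then $F_i+F_{i'}>1$. Hence some such $k$ passes with both, and Lemma 2 gives

$$W^+(s_{i'})\ge(1+\kappa)^aW^-(s_k)\ge(1+\kappa)^{2a}W^+(s_i).$$

Chain these inequalities through the good indices. Then apply Lemma 2 to the lower anchor of the first good index and the upper anchor of the last. This yields $W^-(1+\delta)\ge(1+\kappa)^{2aG}W^-(1-\delta)$, which implies (2). ∎

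### F. Proof of Lemma 4

*Case 1: Some efficient edge has $|I|+|J|\ge3$.* Orient it so that $|J|\ge2$. For each $j\in J$, choose $j'\in J\setminus\{j\}$. Form $r^j$ from $r(1-2\delta,1)$ by multiplying coordinate $j$ by $1+\delta$ and coordinate $j'$ by $1-\beta\delta$. Then

$$r^j\cdot d=\delta\big(\beta\rho_{j'}|d_{j'}|-\rho_j|d_j|-2D\big).$$

Fix $\beta$ so large that this is positive for all $j$. Then fix $\delta$ so small that $2\delta$ is admissible and every $r^j$ lies in $V$. Let $\mathcal F$ consist of the $r^j$ and $r(1-2\delta,1-\delta)$. If all are passed, Lemma 2 gives

$$|d_j|m_j^{-a}w_j\big((1+\delta)\rho_j\big)\le W^+(1-2\delta)\le W^-(1-\delta).$$

Summing over $j\in J$ proves (3) with $C=N$.

*Case 2: Every efficient edge has $|I|=|J|=1$.* For each oriented efficient edge, with $I=\{i\}$ and $J=\{j\}$, draw an arc $i\to j$ of gain $g=d_i/|d_j|=\rho_j/\rho_i$. The reverse arc has gain $1/g$.

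If every closed walk had gain product 1, there would be $\sigma>0$ with $g=\sigma_j/\sigma_i$ on every arc. Lemma 1 would then make $\mathcal X$ a scaled polymatroid. So, after reversing it if necessary, some closed walk has gain product $\Gamma>1$.

Choose $\theta_0\in(0,1)$ such that $r(1,\theta)$ is a test for every arc and every $\theta\in(\theta_0,1)$. For an arc $i\to j$ and $z>0$, the test $(z/\rho_i)\,r(1,\theta)$ has coordinate $z$ at $i$ and $\theta gz$ at $j$. Its inner product with $d$ is positive, so passing it implies

$$w_j(\theta gz)\le g\,(m_j/m_i)^a\,w_i(z)\le C_0^{1+a}w_i(z),\tag{7}$$

where $C_0\ge2$ depends only on $\mathcal X$.

Take the edge of the last arc of the walk, and let $j$ now denote the node where the walk starts and ends. Choose an admissible $\delta$ with $\Lambda=(1+\delta)/(1-\delta)<\Gamma$. Prepending an arc and its reverse leaves $\Gamma$ unchanged. We may therefore make the length $\ell$ of the walk so large that $\theta=(\Lambda/\Gamma)^{1/\ell}$ lies in $(\theta_0,1)$.

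Apply (7) along the walk, starting from $z=(1-\delta)\rho_j$, and let $\mathcal F$ consist of the $\ell$ tests used. The final argument is $\theta^\ell\Gamma z=(1+\delta)\rho_j$. Thus

$$w_j\big((1+\delta)\rho_j\big)\le C_0^{\ell(1+a)}\,w_j\big((1-\delta)\rho_j\big).$$

Since $J=\{j\}$, this is (3) with $C=C_0^\ell$. ∎

### G. The Square-Root Lower Bound

By Lemma 1, a region that is not a box has an efficient edge. Scale $\rho$ into $(0,1/2]^N$ and fix $i\in I$. Let $r_t=\rho+\xi_t\rho_ie_i$, where the $\xi_t$ are independent uniform signs. Every online policy earns at most $Th(\rho)$ in expectation. The better of $u$ and $v$ earns, in expectation,

$$Th(\rho)+\tfrac12\rho_id_i\,\mathbb E\Big|\sum_t\xi_t\Big|=Th(\rho)+\Omega(\sqrt T).\qquad∎$$

### H. Proof of Theorem 2

On a polymatroid, apply Proposition 1 with $\sigma=\mathbf 1$ and $\eta_t=1/\alpha_t$.

Otherwise, Lemma 1 gives an efficient edge parallel to no $e_i-e_j$. Put $\psi(r)=\max_{n\in I}r_n-\max_{n\in J}r_n$. Suppose that $(r\cdot d)\psi(r)\ge0$ throughout $V$. Approaching the hyperplane $d^\perp$ from both sides shows that $\psi=0$ on $V\cap d^\perp$. This nonempty relatively open set is then covered by the finitely many hyperplanes $r_i=r_j$. So $d^\perp$ is one of them, a contradiction.

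Hence some test has $(r\cdot d)\psi(r)<0$. Scale it into $[0,1]^N$ and use it in every slot. Since $w_{t,n}=e^{(t-1)r_n}$ and $\alpha_t=o(t)$, we have $t^{-1}\ln(W^+/W^-)\to\psi(r)$. By Lemma 2, the test is failed in all sufficiently late slots. Each failure costs at least $\kappa|r\cdot d|$. ∎

### I. Proof of Theorem 3

*Step 1: The prices are bounded.* We claim that $q_t\cdot x_t\le N$. Equality holds at $t=1$. Since $\alpha_{t+1}>1$, the point $x_{t+1}$ minimizes $\sum_nw_{t+1,n}x_n^{1-\alpha_{t+1}}$, and the minimum equals $q_{t+1}\cdot x_{t+1}$. Evaluating at $x_t$ gives

$$q_{t+1}\cdot x_{t+1}\le\sum_nq_{t,n}e^{1-q_{t,n}}\,x_{t,n}^{1-(\alpha_{t+1}-\alpha_t)}\le N,$$

because $qe^{1-q}\le1$ and $\alpha_{t+1}-\alpha_t\le1$. Taking $y=be_n$ in (1) then gives $q_{t,n}\le N/b$.

*Step 2: One slot.* Let $\Phi(w,\alpha)=\alpha\sum_nw_n^{1/\alpha}$. Dropping subscripts, the contribution of one node to

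$$E_t=\Phi(w_{t+1},\alpha_t)-\Phi(w_t,\alpha_t)-(r_t-q_t)\cdot x_t$$

is $x\int_0^{r-q}[(qe^z)^{1/\alpha}-1]\,dz$. If $q\le r$, this is nonpositive, since $qe^z\le qe^{1-q}\le1$. If $q>r$, it equals

$$x\int_0^{q-r}\big[1-(qe^{-z})^{1/\alpha}\big]dz\le\frac x\alpha\int_0^{q-r}(z-\ln q)\,dz\le\frac x\alpha\Big(\frac{q^2}2+\frac1e\Big).$$

By Step 1, $E_t\le\big(N^2/(2b)+N/e\big)/\alpha_t\le N^2/(b\alpha_t)$.

*Step 3: Summation.* With $y_n=w_n^{1/\alpha}$, we have $\partial\Phi/\partial\alpha=\sum_ny_n(1-\ln y_n)\le N$. Also $\Phi(w_1,\alpha_1)=N$. Therefore

$$\Phi(w_{T+1},\alpha_T)\le N\alpha_T+\sum_t(r_t-q_t)\cdot x_t+\sum_tE_t.$$

For any $x^\star\in\mathcal X$, the inequality $\ln w\le\alpha w^{1/\alpha}$ gives

$$\sum_t(r_t-q_t)\cdot x^\star=\sum_nx_n^\star\ln w_{T+1,n}\le\Phi(w_{T+1},\alpha_T).$$

Finally, $q_t\cdot(x^\star-x_t)\le0$ by (1). Hence $Reg_T\le N\alpha_T+\sum_tE_t$, and $\sum_{t\le T}t^{-\epsilon}\le T^{1-\epsilon}/(1-\epsilon)$ completes the proof. ∎

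### J. Proof of Proposition 3

Choose a *hot* file uniformly and give all its subscribers reward 1. In every other group, independently give one uniformly chosen subscriber reward 1 and the rest reward 0. Repeat these rewards in every slot. The optimum earns $k$ per slot.

Fix a slot and a seed, with level $a\ge1$. The fair allocation gives file $j$ a share proportional to $Y_j=(\sum_{n\in G_j}w_n)^{1/a}$. Let $H_j$ be the value of $Y_j$ when $j$ is hot, and relabel so that $H_1\ge\dots\ge H_K$. Let $w_n(1)$ be the weight of node $n$ under reward 1. Since $H_j\le\sum_{n\in G_j}w_n(1)^{1/a}$, the $k$ equally likely values of $Y_j$ when $j$ is not hot sum to at least $H_j$.

Condition on file $j\ge2$ being hot. The variables $\zeta_i=\min\{Y_i/H_j,1\}$, for $i<j$, are independent and have means at least $1/k$. By convexity, $\mathbb Ez^{\zeta_i}\le1-(1-z)/k$ for $z\in(0,1]$. So the hot file's expected share is at most

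$$\mathbb E\frac1{1+\sum_{i<j}\zeta_i}=\int_0^1\prod_{i<j}\mathbb Ez^{\zeta_i}\,dz\le\int_0^1e^{-(1-z)(j-1)/k}dz\le\frac k{j-1}.$$

Averaging over $j$ bounds this share by $k(2+\ln K)/K$. The expected reward per slot is therefore at most $1+(2+3\ln k)/k<4$. Summing over slots and averaging over seeds shows that some reward vector in the support satisfies the claim. ∎

## References

[1] Z. Wang, J. Ye, and J. C. S. Lui, "Revisiting online learning meta-algorithm from the perspective of weighted alpha-fair allocation," *IEEE Trans. Netw.*, 2026, doi: 10.1109/TON.2025.3626194.

[2] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[3] D. Bertsimas, V. F. Farias, and N. Trichakis, "On the efficiency-fairness trade-off," *Manage. Sci.*, vol. 58, no. 12, 2012.

[4] S. Borst, N. Walton, and B. Zwart, "Network iso-elasticity and weighted α-fairness," arXiv:1201.2292.

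[5] F. P. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, no. 1, 1997.

[6] K. Nagaraj et al., "NUMFabric: Fast and flexible bandwidth allocation in datacenters," in *Proc. ACM SIGCOMM*, 2016.

[7] S. Jäger, A. Lindermayr, and B. Zondervan, "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[9] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.

[10] D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano, "Online prediction under submodular constraints," in *Proc. ALT*, 2012.

[11] S. Gupta, M. Goemans, and P. Jaillet, "Solving combinatorial games using products, projections and lexicographically optimal bases," arXiv:1603.00522.

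[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, no. 3, 2005.

[13] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili, "No-regret algorithms for fair resource allocation," in *Proc. NeurIPS*, 2023.

[14] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[15] P. Erdős, R. L. Graham, and E. Szemerédi, "On sparse graphs with dense long paths," *Comput. Math. Appl.*, vol. 1, 1975.
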